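# Differentiable Sampling of Bernoulli Graphs with Dimension-Free and Minimax-Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a graph by gradient descent requires a differentiable substitute for its $N$ Bernoulli edges. The ICDF reparameterization of Ma, Hoang, and Chen (2023) relaxes each edge separately and converges as the temperature $\tau$ tends to zero. We show that every edgewise method needs $\tau=O(1/N)$ to approximate the whole graph. We then construct a joint reparameterization whose edges have exactly the ICDF distribution, but which converges uniformly in $N$. With a logistic reference and a clipped sigmoid, its total variation error is at most $1-e^{-2\tau}$, under the same bound on partial derivatives as ICDF. A sample and its Jacobian can be drawn in linear expected time. We prove that $1-e^{-2\tau}$ is the exact minimax error as $N\to\infty$, at every temperature. We also characterize the references that permit dimension-free convergence and find the optimal rate under every $\ell_p\to\ell_q$ Lipschitz constraint with $p\le q$. Finally, we give a nearly optimal sampler with exactly unbiased entries that runs from a fixed seed in almost linear time.

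## 1 Introduction

A latent graph is often modeled by independent Bernoulli edges whose probabilities are learned. Ma, Hoang, and Chen (2023) use this model for the consensus graph of a federated system, and introduce the ICDF reparameterization to make it differentiable. Their main theorem gives the distribution of one relaxed edge and shows that it converges to a Bernoulli distribution as $\tau\to0$. They also show that its mean has bias $O(\tau^2)$.

However, a graph neural network reads all edges at once. If each edge is far from binary with probability of order $\tau$, then about $N\tau$ edges are far from binary in a typical sample. Their largest graph has 325 nodes, so $N\approx10^5$. This raises a question:

**Can the whole graph converge at the rate of a single edge?**

**Main Contribution.** We show that it can, and we determine the optimal error. There are two challenges.

**C1. The edges must leave their binary values together.** At the same time, the underlying binary edges must remain independent, and no partial derivative may exceed the ICDF bound.

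**C2. A lower bound must cover arbitrary samplers.** Once edges can interact, calculations for a single edge no longer apply.

We address C1 by deriving all reference samples from one race among graphs. We address C2 by translating the regions on which a sampler is binary and comparing their volumes. The results are as follows.

**1.** We extend the theorem of Ma et al. from one edge to the whole graph, uniformly in $N$, and give a linear-time sampling algorithm (Section 3).

**2.** For the logistic reference and large $N$, we prove that the least total variation error is $1-e^{-2\tau}$. Among edgewise methods it is asymptotically $1-e^{-N\tau}$. We also treat other references and norms (Section 4).

**3.** We construct a sampler that uses $N^{1+o(1)}$ numbers drawn in advance, has error $\tau N^{o(1)}$, and has zero bias (Section 5).

All proofs are in the appendices.

## 2 Problem Formulation

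Write $P_\theta=\bigotimes_{i=1}^N\mathrm{Ber}(\theta_i)$, with mass function $p_\theta$. We use the sigmoid and its clipped version,
$$\sigma(u)=\frac1{1+e^{-u}},\qquad \rho(u)=\min\{1,\max\{0,\tfrac12+\tfrac u4\}\}.$$
Both are $\frac14$-Lipschitz.

**Edgewise Reparameterization.** Let $F$ be a continuous CDF, called the reference, and let $\eta_i=F^{-1}(\theta_i)$. ICDF draws independent $s_i\sim F$ and outputs $z_i=\sigma((\eta_i-s_i)/\tau)$. Theorem 1 of Ma et al. (2023) gives
$$\Pr(z_i\le t)=1-F\big(\eta_i+\tau\log(1/t-1)\big),\qquad 0<t<1,\tag{1}$$
and deduces convergence to $\mathrm{Ber}(\theta_i)$. The logistic reference $F=\sigma$ gives the binary Gumbel softmax.

**Joint Relaxations.** Every partial derivative $\partial z_i/\partial\eta_j$ of ICDF is at most $1/(4\tau)$ in absolute value. We take this bound as the meaning of temperature for a general sampler.

Let $J$ be a closed interval, possibly unbounded, on which $F$ is continuously differentiable, nonconstant, and strictly between 0 and 1. For the logistic reference we always take $J=\mathbb R$.

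**Definition 1.** A *relaxation at temperature $\tau$* is a measurable map $z(\eta,\omega)\in[0,1]^N$, where $\eta\in J^N$ and the law of the noise $\omega$ does not depend on $\eta$, such that
$$\|z(\eta,\omega)-z(\eta',\omega)\|_\infty\le\frac1{4\tau}\|\eta-\eta'\|_1\tag{2}$$
for all $\eta,\eta',\omega$. It is *edgewise* if each $z_i$ depends on $\eta$ only through $\eta_i$. Its *error* is
$$\sup_{\eta\in J^N}d_{\rm TV}\big(\mathrm{Law}(z(\eta)),P_\theta\big),\qquad \theta_i=F(\eta_i).$$
Let $R_N(\tau)$ be the infimum of the error over all relaxations at temperature $\tau$.

A sigmoid output is never binary, so we also use the *Wasserstein error*. It replaces $d_{\rm TV}$ by the infimum of $\mathbb E\|z-X\|_\infty$ over couplings with $X\sim P_\theta$. It never exceeds the total variation error.

Two constants describe the reference:
$$\alpha=\sup_J\frac{F'}{\min(F,1-F)},\qquad \beta=\sup_J\frac{F'}{F(1-F)}.$$
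We always have $\alpha\le\beta\le2\alpha$. For the logistic reference, $\alpha=\beta=1$.

## 3 Sampling the Graph Jointly

**A. The Reparameterization.** We keep the ICDF formula and change how its reference samples are produced.

**Definition 2.** Let $F$ be any continuous CDF, let $\theta\in(0,1)^N$, and let $\psi\in\{\sigma,\rho\}$. Give each graph $x\in\{0,1\}^N$ an independent variable $E_x\sim\mathrm{Exp}(1)$. Put
$$T_x=\frac{E_x}{p_\theta(x)},\qquad X=\arg\min_xT_x,\qquad T_i^c=\min_{x:\,x_i=c}T_x\quad(c=0,1).$$
The **joint ICDF** reparameterization is
$$U_i=\frac{\theta_iT_i^1}{\theta_iT_i^1+(1-\theta_i)T_i^0},\qquad s_i=F^{-1}(U_i),\qquad z_i=\psi\Big(\frac{F^{-1}(\theta_i)-s_i}{\tau}\Big).$$

**Theorem 1.** *The following hold for all $N\ge1$, $\tau>0$, and $\theta\in(0,1)^N$.*

*(a) We have $X\sim P_\theta$ and $s_i\sim F$ for each $i$. In particular, if $\psi=\sigma$, every $z_i$ has the distribution (1).*

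*(b) Let $w$ be the modulus of continuity of $F$, and let $v=\min_i\theta_i(1-\theta_i)$. For every $r>0$,*
$$\mathbb E\|z-X\|_\infty\le w(r)/v+\psi(-r/\tau).$$
*Thus $z$ converges to $P_\theta$ as $\tau\to0$, uniformly in $N$, whenever $v$ is bounded away from zero.*

*(c) If $F$ is logistic, then $z$ is a relaxation at temperature $\tau$. With no restriction on $v$,*
$$\mathbb E\|z-X\|_\infty\le\tau\log2\quad\text{if }\psi=\sigma,\qquad\qquad \Pr(z\ne X)\le1-e^{-2\tau}\quad\text{if }\psi=\rho.$$

**B. Sampling in Linear Time.** Definition 2 involves $2^N$ variables. A training step, however, needs only the value and Jacobian of $z$ at the current parameter. These depend only on the first few finishers of the race.

> **Algorithm 1: Joint ICDF with $F=\sigma$ and $\psi=\rho$**
>
> 1. Draw the arrivals $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process until one exceeds $e^{2\tau}\Gamma_1$. Let $K$ be the number of earlier arrivals.
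> 2. Draw independent graphs $X^1,\dots,X^K\sim P_\theta$.
> 3. If all $K$ graphs agree on edge $i$, set $z_i=X_i^1$ and $\nabla z_i=0$.
> 4. Otherwise, let $k$ be the first index with $X_i^k\ne X_i^1$, and set
> $$z_i=\frac12+\frac{2X_i^1-1}{4\tau}\log\frac{\Gamma_k}{\Gamma_1},\qquad \nabla z_i=\frac{2X_i^1-1}{4\tau}\,(X^1-X^k).$$

**Theorem 2.** *Let $F=\sigma$ and $\psi=\rho$. The output of Algorithm 1 has the joint law of $z(\eta)$ and its Jacobian. The algorithm uses $(N+1)e^{2\tau}+1$ scalar draws on average. Its expected time, including a vector–Jacobian product, is $O(Ne^{2\tau})$.*

*Moreover, for every measurable loss $f:[0,1]^N\to[0,1]$ and every $j$,*
$$|\mathbb Ef(z)-\mathbb Ef(X)|\le1-e^{-2\tau},\qquad \Big|\frac{\partial}{\partial\eta_j}\big(\mathbb Ef(z)-\mathbb Ef(X)\big)\Big|\le\sinh2\tau.$$

**Discussion.** For small $\tau$, the algorithm uses about one draw per edge, as ICDF does. Both the objective and each of its partial derivatives are accurate to $O(\tau)$, regardless of the graph size or the smoothness of the loss.

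## 4 Optimal Convergence Rates

**A. The Minimax Error.** The next theorem applies to every relaxation, however much noise or computation it uses.

**Theorem 3.** *For every $\tau>0$, the sequence $R_N(\tau)$ is nondecreasing in $N$, and*
$$1-e^{-2\alpha\tau}\le\lim_{N\to\infty}R_N(\tau)\le1-e^{-2\beta\tau}.$$
*In particular, for the logistic reference,*
$$\lim_{N\to\infty}R_N(\tau)=1-e^{-2\tau}.$$
*For a general reference, $\sup_NR_N(\tau)\to0$ as $\tau\to0$ if and only if $\beta<\infty$.*

The upper bound comes from running the logistic sampler on the log-odds at temperature $\beta\tau$. The two exponents differ by at most a factor of two, and often by much less. For the uniform reference on $J=[\delta,1-\delta]$, for example, $\alpha=(1-\delta)\beta$. The Gaussian reference has $\beta<\infty$ on bounded intervals, but $\beta=\infty$ on $\mathbb R$.

**B. Other Norms and Edgewise Methods.** Define a *$(p,q)$-relaxation* by using the $\ell_q$ norm on the left of (2) and the $\ell_p$ norm on the right. An edgewise relaxation is a $(p,p)$-relaxation for every $p$.

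**Theorem 4.** *Suppose $\beta<\infty$.*

*(a) There is $c=c(F,J)>0$ such that, for all $N$, $\tau$, and $1\le p\le q\le\infty$, the infimum of the error over $(p,q)$-relaxations at temperature $\tau$ lies between*
$$c\min\{1,\ \tau N^{1-1/p+1/q}\}\qquad\text{and}\qquad\min\{1,\ 2\beta\tau N^{1-1/p+1/q}\}.$$
*The same holds for the Wasserstein error.*

*(b) Fix $t>0$ and let $\tau=t/N$. As $N\to\infty$, the infimum of the error over edgewise relaxations tends to*
$$1-\exp\big(-4t\sup\nolimits_JF'\big).$$
*The same holds for $(p,p)$-relaxations. For the logistic reference, the limit is $1-e^{-t}$.*

**Discussion.** The table shows the order of the optimal error, before truncation at 1.

| Quantity bounded by $1/(4\tau)$ | Best edgewise relaxation | Best relaxation |
|---|---|---|
| Every partial derivative | $N\tau$ | $\tau$ |
| Euclidean norm of each $\nabla z_i$ | $N\tau$ | $\sqrt N\,\tau$ |
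| Spectral norm of the Jacobian | $N\tau$ | $N\tau$ |

After rescaling its temperature, the joint sampler attains every rate in the last column. The lower bounds in the middle column hold in Wasserstein error, so they apply to ICDF and Gumbel softmax. They remain valid if the noise is correlated across edges.

The last row marks the limit of the improvement. At a given error, joint sampling reduces the largest Jacobian entry by a factor of order $N$, but no method reduces the order of the worst-case spectral norm. We do not claim a reduction in gradient variance.

## 5 Sampling from a Fixed Seed

Algorithm 1 simulates the relaxation at one parameter value. Some uses, such as comparing parameters with common random numbers, call for a function that can be evaluated anywhere from noise drawn in advance. This is possible with a subpolynomial loss. We count arithmetic operations, comparisons, exponentials, logarithms, and evaluations of $F$ at unit cost.

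**Theorem 5.** *Suppose $\beta<\infty$. There are numbers $\Lambda_N=N^{o(1)}$ such that, whenever $5\beta\Lambda_N\tau\le1$, an explicit relaxation at temperature $\tau$ has the following properties.*

*(a) Its noise consists of $N^{1+o(1)}$ independent uniform variables, and it can be evaluated at any $\eta$ in $N^{1+o(1)}$ operations.*

*(b) Its error is at most $5\beta\Lambda_N\tau$.*

*(c) It satisfies $\mathbb Ez(\eta)=\theta$ for every $\eta$.*

*Each $o(1)$ is $O(\log\log\log N/\log\log N)$.*

**Discussion.** The construction splits the edges into blocks and keeps a few independent samplers for each block. A race chooses one sampler per block, favoring those that are far from changing their output. The choice is independent of the outputs themselves, so the Bernoulli law is preserved exactly. Part (c) also removes the $O(\tau^2)$ bias of ICDF.

## 6 Related Work

The Gumbel softmax is due to Jang et al. (2017) and Maddison et al. (2017). Shekhovtsov (2021) proves that, for one binary variable, its gradient has bias $O(\tau)$ and variance $O(1/\tau)$. Clipped relaxations appear in Louizos et al. (2018) and Andriyash et al. (2018). The edgewise upper bound in Theorem 4(b) uses essentially the latter's piecewise-linear relaxation. When applied separately to the edges, all these relaxations are subject to the edgewise lower bound. Gourevitch et al. (2026) obtain another family of relaxations from diffusion models. Liu et al. (2023) and He and Wu (2026) keep a discrete sample and design a surrogate derivative. Such estimators are not derivatives of a sample path and lie outside Definition 1.

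The race in Definition 2 is the Gumbel-max trick over all configurations, the starting point of perturb-and-MAP (Papandreou and Yuille, 2011). Stochastic softmax tricks (Paulus et al., 2020) relax related structured perturbation models. Algorithm 1 uses the idea of generating a Gumbel process from the top down (Maddison et al., 2014). Miller et al. (2013) use the gap between the two leading exponential clocks to control the boundary of a random partition. Kindler et al. (2008) show that joint rounding can outperform coordinatewise rounding, and Naor and Regev (2023) construct tilings recursively with a subpolynomial loss. These ideas underlie our upper bounds.

Our lower bounds adapt the cell-translation argument of Mirzakhani and Vondrák (2017) for partitions of a simplex. We combine it with a Gaussian change of measure and a restriction to labels of small Hamming diameter. Epasto et al. (2020) study tradeoffs between Lipschitz constants and approximation for deterministic soft-max functions. To our knowledge, the minimax error of Lipschitz relaxations of product Bernoulli distributions has not been determined before.

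## 7 Conclusion

Under the ICDF bound on partial derivatives, a whole Bernoulli graph can be relaxed with the same order of error as one edge. For the logistic reference, joint ICDF attains the exact large-graph optimum. Our results are theoretical, and we have not tested their effect on training. Two questions remain open: the exact limit in Theorem 3 when $\alpha<\beta$, and whether $\Lambda_N$ can be made constant in polynomial time.

## Appendix A. Proofs of Theorems 1 and 2

### A.1 The Exponential Race

We first record a standard fact.

**Lemma 1.** *Let $p$ be a positive mass function on a finite set. Let $T_x=E_x/p(x)$, with independent $E_x\sim\mathrm{Exp}(1)$. On an enlarged probability space, there is a unit-rate Poisson process $\Gamma_1<\Gamma_2<\cdots$ with i.i.d. marks $X^k\sim p$, independent of the times, such that $T_x$ is the first arrival with mark $x$.*

*The gap $G=\log(\Gamma_2/\Gamma_1)$ is $\mathrm{Exp}(1)$ and is independent of $X^1=\arg\min_xT_x$. Moreover, $\log(T_y/T_{X^1})\ge G$ for all $y\ne X^1$.*

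**Proof.** Extend each $T_x$ to a Poisson process of rate $p(x)$, independently over $x$, and superpose the processes. This gives the stated marked process. The ratio $\Gamma_1/\Gamma_2$ is uniform on $(0,1)$, so $G\sim\mathrm{Exp}(1)$. Every mark other than $X^1$ first appears at time $\Gamma_2$ or later. ∎

### A.2 Proof of Theorem 1

Apply Lemma 1 to $p_\theta$, and put $D_i=\log(T_i^0/T_i^1)$. Almost surely, $X_i=1$ exactly when $D_i>0$. One of $T_i^0,T_i^1$ equals $\Gamma_1$, and the other is at least $\Gamma_2$. Hence
$$\min_i|D_i|\ge G.\tag{3}$$
The definition of $U_i$ also gives
$$U_i=\sigma\big(\sigma^{-1}(\theta_i)-D_i\big).\tag{4}$$

**Proof of (a).** Lemma 1 gives $X\sim P_\theta$. The variables $T_i^1$ and $T_i^0$ are independent exponentials with rates $\theta_i$ and $1-\theta_i$. Thus $\theta_iT_i^1$ and $(1-\theta_i)T_i^0$ are independent $\mathrm{Exp}(1)$ variables. It follows that $U_i$ is uniform and $s_i\sim F$. For $\psi=\sigma$, the event $z_i\le t$ is the event $s_i\ge\eta_i+\tau\log(1/t-1)$, which gives (1).

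**Proof of (b).** Since $F$ is continuous, its quantile function is strictly increasing and satisfies $F(F^{-1}(u))=u$. By (4), $s_i<\eta_i$ exactly when $X_i=1$. The symmetry $\psi(-u)=1-\psi(u)$ therefore gives
$$|z_i-X_i|=\psi(-|\eta_i-s_i|/\tau).\tag{5}$$

Because $|(\log\sigma')'|\le1$, we have $\sigma'(a+u)\ge e^{-|u|}\sigma'(a)$. Integrating and using (3) and (4), we obtain
$$|U_i-\theta_i|\ge\theta_i(1-\theta_i)(1-e^{-|D_i|})\ge v(1-e^{-G}).$$
If $|\eta_i-s_i|\le r$ for some $i$, then $v(1-e^{-G})\le w(r)$. Since $1-e^{-G}$ is uniform, this event has probability at most $w(r)/v$. Outside it, (5) is at most $\psi(-r/\tau)$ for every $i$. This proves the bound. Every continuous CDF is uniformly continuous, so the choice $r=\sqrt\tau$ proves convergence.

**Proof of (c).** For $F=\sigma$, equation (4) gives $z_i=\psi(D_i/\tau)$. Also,
$$D_i=\max_{x:\,x_i=1}\{\langle\eta,x\rangle-\log E_x\}-\max_{x:\,x_i=0}\{\langle\eta,x\rangle-\log E_x\}.$$
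Each maximum is nondecreasing and 1-Lipschitz in each $\eta_j$. Their difference is therefore 1-Lipschitz in each $\eta_j$, which proves (2).

For $\psi=\sigma$, equations (3) and (5) give
$$\mathbb E\|z-X\|_\infty\le\int_0^\infty\sigma(-g/\tau)e^{-g}\,dg\le\tau\log2.$$
For $\psi=\rho$, we have $z=X$ whenever $G\ge2\tau$. This event has probability $e^{-2\tau}$. ∎

### A.3 Proof of Theorem 2

In the process of Lemma 1, let $k$ be the first index with $X_i^k\ne X_i^1$. Almost surely, both maxima defining $D_i$ are uniquely attained and $|D_i|\ne2\tau$. Thus $z_i$ is differentiable at $\eta$, and
$$D_i=(2X_i^1-1)\log(\Gamma_k/\Gamma_1),\qquad\nabla D_i=(2X_i^1-1)(X^1-X^k).$$
If $k>K$, then $|D_i|>2\tau$, which gives Step 3. Otherwise $D_i/\tau$ lies in the linear part of $\rho$, which gives Step 4.

Given $\Gamma_1$, the count $K-1$ is Poisson with mean $(e^{2\tau}-1)\Gamma_1$. Hence
$$\mathbb EK=e^{2\tau},\qquad\Pr(K=1)=e^{-2\tau}.$$
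The algorithm uses $K+1$ exponential draws and $KN$ Bernoulli draws. Grouping the edges by $k$ writes the Jacobian as a sum of at most $K-1$ rank-one matrices. A vector–Jacobian product therefore costs $O(KN)$.

The first loss bound follows from Theorem 1(c). For the second, condition on the arrival times, whose law does not depend on $\eta$. Then $f(z)-f(X)=g(X^1,\dots,X^K)$, where the function $g$ does not depend on $\eta$ and $|g|\le\mathbf 1\{K\ge2\}$. Differentiating the finite sum over the marks gives
$$\frac{\partial}{\partial\eta_j}\mathbb E[g\mid\Gamma]=\mathbb E\Big[g\sum_{k=1}^K(X_j^k-\theta_j)\ \Big|\ \Gamma\Big].$$
Since $\mathbb E|X_j^k-\theta_j|\le\frac12$, the absolute value is at most $\frac12K\mathbf 1\{K\ge2\}$. This bound is uniform in $\eta$ and has mean $\frac12(e^{2\tau}-e^{-2\tau})$. Dominated convergence completes the proof. ∎

## Appendix B. Proofs of Theorems 3 and 4

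### B.1 A Translation Inequality

Extend $F|_J$ and the relaxation to all real parameters by projecting each coordinate onto $J$. This preserves the Lipschitz bound and the error.

Fix an interior point $\eta_0$ of $J$ and a number $h>0$. Let $\eta_1,\dots,\eta_N$ be independent $\mathcal N(\eta_0,h^2)$ variables, independent of $\omega$. Put
$$\mu=\mathbb EF(\eta_1),\qquad\kappa=h^{-2}\,\mathbb E\big[F(\eta_1)(\eta_1-\eta_0)\big].$$
As $h\to0$,
$$\mu\to F(\eta_0),\qquad\kappa\to F'(\eta_0).\tag{6}$$
Indeed, $\kappa=\mathbb E[Z(F(\eta_0+hZ)-F(\eta_0))/h]$ for a standard normal $Z$. Since $F$ is bounded and differentiable at $\eta_0$, there is a constant $C$ with $|F(\eta_0+u)-F(\eta_0)|\le C|u|$ for all $u$. Dominated convergence gives (6).

Given $\eta$, let $X\sim P_\theta$ with $\theta_i=F(\eta_i)$. Unconditionally, the $X_i$ are i.i.d. $\mathrm{Ber}(\mu)$.

**Lemma 2.** *Let $p\le q$, and let $z$ be a $(p,q)$-relaxation at temperature $\tau$ with error $\varepsilon$. Suppose that $\mathcal T\subseteq\{0,1\}^N$ has Hamming diameter at most $H$, and that $\xi>0$ satisfies $\xi H^{1/p-1/q}<4\tau$. If $\pi=1-\varepsilon-\Pr(X\notin\mathcal T)$ is positive, then*
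$$\xi N\kappa\le\log\frac1\pi+\frac{\xi\sqrt N}{h}\sqrt{\frac{1-\pi}{\pi}}+\frac{\xi^2N}{2h^2}.\tag{7}$$

**Proof.** For fixed $\omega$, let $A_x=\{\eta:z(\eta,\omega)=x\}$. We claim that the translates $A_x-\xi x$, for $x\in\mathcal T$, are disjoint. Otherwise there are distinct $x,y\in\mathcal T$ and points $\eta\in A_x$, $\eta'\in A_y$ with $\eta-\eta'=\xi(x-y)$. The Lipschitz bound gives $4\tau\|x-y\|_q\le\xi\|x-y\|_p$. Hence $4\tau\le\xi H^{1/p-1/q}$, a contradiction.

Conditionally on $\eta$, couple $X$ maximally with $z(\eta,\omega)$. The event $B=\{z=X\in\mathcal T\}$ has probability $\pi'\ge\pi$. Let $\gamma$ be the density of $\eta$, and put
$$W=\log\frac{\gamma(\eta-\xi X)}{\gamma(\eta)}.$$
Disjointness implies
$$\mathbb E[\mathbf 1_Be^W]\le\mathbb E_\omega\sum_{x\in\mathcal T}\int_{A_x}\gamma(\eta-\xi x)\,d\eta\le1.$$
By Jensen's inequality, $\mathbb E[W\mid B]\le\log(1/\pi')$.

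Now put $V=h^{-2}\sum_iX_i(\eta_i-\eta_0)$. Then
$$W=\xi V-\frac{\xi^2\|X\|_1}{2h^2}\ge\xi V-\frac{\xi^2N}{2h^2}.$$
The pairs $(\eta_i,X_i)$ are independent, so $\mathbb EV=N\kappa$ and $\operatorname{Var}V\le N/h^2$. By Cauchy–Schwarz,
$$\mathbb E[V\mid B]=N\kappa+\frac{\operatorname{Cov}(V,\mathbf 1_B)}{\pi'}\ge N\kappa-\frac{\sqrt N}{h}\sqrt{\frac{1-\pi'}{\pi'}}.$$
These inequalities give (7) with $\pi'$ in place of $\pi$. The right side of (7) is decreasing in $\pi$, so the lemma follows. ∎

### B.2 Proof of Theorem 3

Fixing one parameter and discarding the corresponding output shows that $R_N\le R_{N+1}$. Write $R$ for the limit.

**Upper bound.** We may assume $\beta<\infty$. The log-odds map $\lambda=\sigma^{-1}\circ F$ has derivative $F'/(F(1-F))$, so it is $\beta$-Lipschitz on $J$. Apply the logistic sampler with $\psi=\rho$ and temperature $\beta\tau$ to $(\lambda(\eta_i))_i$. By Theorem 1(c), the result satisfies (2) and has error at most $1-e^{-2\beta\tau}$.

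**Lower bound.** We may assume $R<1$. Choose relaxations whose errors tend to $R$ as $N\to\infty$. Fix $\eta_0$, $h$, and $\delta>0$, and take
$$\mathcal T=\{x:\|x\|_1\le N(\mu+\delta)\},\qquad H=2N(\mu+\delta),\qquad\xi=\frac{2\tau}{N(\mu+2\delta)}.$$
Then $\xi H<4\tau$, as Lemma 2 requires for $(p,q)=(1,\infty)$. The law of large numbers gives $\Pr(X\notin\mathcal T)\to0$, so $\pi\to1-R>0$. The last two terms of (7) tend to zero, and we obtain
$$\log\frac1{1-R}\ge\frac{2\tau\kappa}{\mu+2\delta}.$$
Let $\delta\to0$ and then $h\to0$. By (6), the right side tends to $2\tau F'(\eta_0)/F(\eta_0)$.

Repeat the argument with $\mathcal T=\{x:N-\|x\|_1\le N(1-\mu+\delta)\}$, replacing $\mu$ by $1-\mu$ in $H$ and $\xi$. This gives the lower bound $2\tau F'(\eta_0)/(1-F(\eta_0))$. Taking the supremum over $\eta_0$ yields
$$\log\frac1{1-R}\ge2\alpha\tau.$$
In particular, $R=1$ if $\alpha=\infty$. The last assertion of the theorem follows from $\alpha\le\beta\le2\alpha$. ∎

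### B.3 Proof of Theorem 4

**Proof of (a).** Put $\tau'=\tau N^{1-1/p+1/q}$. A relaxation at temperature $\tau'$ satisfies
$$\|z(\eta)-z(\eta')\|_q\le\frac{N^{1/q}}{4\tau'}\|\eta-\eta'\|_1\le\frac1{4\tau}\|\eta-\eta'\|_p.$$
The upper bound now follows from Theorem 3.

For the lower bound, use (6) to fix $\eta_0$ and $h$ with $\kappa>0$. Choose $\varepsilon_0\in(0,\frac12]$ with $\sqrt{\varepsilon_0/(1-\varepsilon_0)}\le\kappa h/4$. Suppose that the error is $\varepsilon\le\varepsilon_0$. Apply Lemma 2 with
$$\mathcal T=\{0,1\}^N,\qquad H=N,\qquad\xi=\min\{\tau N^{1/q-1/p},\ \kappa h^2/2\}.$$
Each of the last two terms of (7) is at most $\xi N\kappa/4$. Hence
$$\frac{\xi N\kappa}{2}\le\log\frac1{1-\varepsilon}\le2\varepsilon.$$
In all cases, therefore,
$$\varepsilon\ge\min\{\varepsilon_0,\ \kappa\tau'/4,\ \kappa^2h^2/8\}\ge c\min\{1,\tau'\}.$$

For the Wasserstein error, replace each $z_i$ by $\min\{1,\max\{0,3z_i-1\}\}$. This gives a $(p,q)$-relaxation at temperature $\tau/3$ that equals $X$ whenever $\|z-X\|_\infty\le\frac13$. By Markov's inequality, its total variation error is at most three times the Wasserstein error of $z$. The lower bound follows after dividing $c$ by 9.

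**Proof of (b).** Let $M=\sup_JF'\le\beta/4$. With independent uniform variables $U_i$, put
$$z_i=\rho\Big(\frac{F(\eta_i)-U_i}{M\tau}\Big).$$
This is an edgewise relaxation at temperature $\tau$. Each $z_i$ differs from $\mathbf 1\{U_i<\theta_i\}$ with probability at most $4M\tau$. For large $N$, the error is at most $1-(1-4Mt/N)^N$, which tends to $1-e^{-4Mt}$.

Conversely, take $(p,p)$-relaxations whose errors converge along a subsequence to some $R<1$. Apply Lemma 2 with $\mathcal T=\{0,1\}^N$ and $\xi=4(1-\delta)t/N$, where $0<\delta<1$. In the limit,
$$\log\frac1{1-R}\ge4(1-\delta)t\kappa.$$
Let $\delta,h\to0$ and take the supremum over $\eta_0$. This gives $R\ge1-e^{-4Mt}$. Since edgewise relaxations are $(p,p)$-relaxations, both infima have the stated limit. ∎

## Appendix C. Proof of Theorem 5

### C.1 Samplers with a Margin

An *$(n,\Lambda)$-sampler* is a pair of random functions $X(u)\in\{0,1\}^n$ and $G(u)\ge0$ of $u\in\mathbb R^n$ with the following properties.

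1. The *margin* $G$ is $\Lambda$-Lipschitz in $\ell_1$, and $X$ is locally constant on $\{G>0\}$.
2. For each $u$, the vector $X(u)$ has law $\bigotimes_i\mathrm{Ber}(\sigma(u_i))$ and is independent of $G(u)$.
3. For each $u$ and $r\ge0$, we have $\Pr(G(u)\le r)\le r$.

A $(1,1)$-sampler needs four draws. For $x\in\{0,1\}$, let $E_1^x<E_2^x$ be the first two arrivals of a unit-rate Poisson process, with the two processes independent. Form the four scores $xu-\log E_k^x$. Let $X$ be the label $x$ of the largest score, and let $G$ be the gap between the largest two.

Both of these order statistics are nondecreasing and 1-Lipschitz in $u$, which gives Property 1. They correspond to the first two arrivals of the superposed process in Lemma 1, which gives Properties 2 and 3.

### C.2 Merging Blocks

**Lemma 3.** *Let $b\ge2$ and $m=\lceil\log_2(6b)\rceil$. From $bm$ independent $(n,\Lambda)$-samplers, one can construct a $(bn,3m\Lambda)$-sampler using $m^b$ further draws and $O(bm^b+bn)$ further operations.*

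**Proof.** Split $u$ into $b$ blocks of size $n$. Run $m$ of the samplers on block $i$, obtaining $(X_{ij},G_{ij})$ for $j\in[m]$. For each $\mathbf j=(j_1,\dots,j_b)\in[m]^b$, draw an independent $E_{\mathbf j}\sim\mathrm{Exp}(1)$, and put
$$S_{\mathbf j}=m\sum_{i=1}^bG_{ij_i}-\log E_{\mathbf j}.$$
Let $\mathbf j^*$ maximize this score, with ties broken in a fixed order. Let $\Delta$ be the gap between the largest two scores. Define
$$X=(X_{ij_i^*})_{i=1}^b,\qquad G=3\min\Big\{\frac\Delta2,\ m\min_iG_{ij_i^*}\Big\}.$$

*Property 1.* The blocks are disjoint, so every $S_{\mathbf j}$ is $m\Lambda$-Lipschitz in $\ell_1$. The same is then true of
$$Q_{\mathbf j}=\min\Big\{\tfrac12\min_{\mathbf k\ne\mathbf j}(S_{\mathbf j}-S_{\mathbf k}),\ m\min_iG_{ij_i}\Big\}.$$
We have $Q_{\mathbf j^*}=G/3\ge0$, while $Q_{\mathbf j}\le0$ for all other $\mathbf j$. Thus $G=3\max_{\mathbf j}Q_{\mathbf j}$ is $3m\Lambda$-Lipschitz. Where $G>0$, the maximizer is unique and every selected margin is positive. Hence $X$ is locally constant there.

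*Property 2.* Fix $u$. The family of all $X_{ij}$ is independent of the family of all $G_{ij}$ and $E_{\mathbf j}$. Conditioning on the latter family fixes $\mathbf j^*$ and $G$, and leaves $X$ with the required product law.

*Property 3.* Condition on the $G_{ij}$. Apply Lemma 1 to the mass function on $[m]^b$ proportional to $\exp(m\sum_iG_{ij_i})$. It gives $\Pr(\Delta\le2r)\le2r$. It also shows that $j_i^*=j$ has conditional probability $e^{mG_{ij}}/\sum_le^{mG_{il}}$.

Fix $i$, and let $Y=\max_{l\ge2}G_{il}$. By independence, $\Pr(Y\le y)\le y^{m-1}$. Therefore
$$\mathbb Ee^{-mY}=\int_0^\infty me^{-my}\Pr(Y\le y)\,dy\le\frac{m!}{m^m}\le2^{1-m}.$$
The last inequality follows by induction from $(m/(m+1))^m\le\frac12$.

For $0\le r\le1$, symmetry among the $m$ copies and the independence of $G_{i1}$ and $Y$ give
$$\Pr(mG_{ij_i^*}\le r)\le m\,\Pr(G_{i1}\le r/m)\,e^r\,\mathbb Ee^{-mY}\le er\,2^{1-m}\le\frac rb.$$
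A union bound over the blocks and the gap yields $\Pr(G\le3r)\le3r$. For $r>1$ this inequality is trivial, so Property 3 holds.

Computing the scores takes $O(bm^b)$ operations, and assembling $X$ takes $O(bn)$. ∎

### C.3 Completing the Construction

We may add dummy coordinates, fix their parameters at zero, and discard their outputs. In particular, we may assume $N\ge16$. Take
$$b=\Big\lceil\frac{\log N}{\log\log N}\Big\rceil,\qquad d=\lceil\log_bN\rceil.$$
Applying Lemma 3 for $d$ levels gives an $(N,\Lambda_N)$-sampler with $\Lambda_N=(3m)^d$.

Let $C_l$ count the operations and draws at level $l$. Then $C_0=O(1)$ and
$$C_l\le bm\,C_{l-1}+O(bm^b+b^l).$$
Divide by $(bm)^l$ and sum over $l$. Since $b^d\le bN$, this gives
$$C_d=O\big((bm)^dm^b\big)=O(bN\,m^{d+b}).$$
Both $b$ and $d$ are $O(\log N/\log\log N)$, and $\log m=O(\log\log\log N)$. This proves (a) and the estimate for $\Lambda_N$.

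Evaluate the sampler at $u_i=\sigma^{-1}(F(\eta_i))$. The margin $G$ is then $\beta\Lambda_N$-Lipschitz in $\eta$. Put
$$a=5\beta\Lambda_N\tau\le1,\qquad\varphi=\min\{1,G/a\},\qquad z=(1-\varphi)\theta+\varphi X.$$
Property 3 gives $\Pr(z\ne X)\le a$, which proves (b). Property 2 gives $\mathbb Ez=\theta$, which proves (c).

It remains to verify (2). Suppose first that $X(\eta)=X(\eta')$, or that $\varphi$ vanishes at one of the two points. Then the same binary vector can be used in the formula for $z$ at both points. Since $F'\le\beta/4$ and $\Lambda_N/a\ge1$,
$$|z_i(\eta)-z_i(\eta')|\le|F(\eta_i)-F(\eta_i')|+|\varphi(\eta)-\varphi(\eta')|\le\Big(\frac\beta4+\frac{\beta\Lambda_N}{a}\Big)\|\eta-\eta'\|_1\le\frac{\|\eta-\eta'\|_1}{4\tau}.$$
Otherwise $X(\eta)\ne X(\eta')$, and Property 1 implies that $G$ vanishes somewhere on the segment from $\eta$ to $\eta'$. Split the segment at such a point and apply the preceding bound to both pieces. Their $\ell_1$ lengths add to $\|\eta-\eta'\|_1$, so (2) follows. ∎
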